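# The Sample Cost of Correcting Independence: An Exact Rate and a Transition at the Alphabet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling corrector for independence turns samples from a nearly product distribution into samples from a nearby product distribution. The standard corrector spends two input pairs on each output pair. Canonne, Gouleakis and Rubinfeld asked whether fewer than two suffice, even on average. We show that the answer depends on how the number of outputs $m$ compares with the alphabet size $n$. For $1\ll m\ll n$, we find the exact optimal rate for every accuracy and every number of coordinates. For pairs at distance $\varepsilon$ from independence, it shows that neither the rate $2$ nor the error $3\varepsilon$ of the standard corrector can be improved to first order. For $m\gg n\log^3n$ and $n\ge\varepsilon^{-2}$, we construct a corrector with rate $1+o(1)$ and error $(3+o(1))\varepsilon$. Rate one is then optimal until $m$ reaches order $n/\varepsilon^2$, where learning becomes possible.

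## 1 Introduction

Variables that should be independent are often slightly dependent in recorded data. A label may be associated with a nuisance attribute, which a classifier then learns to exploit (Sagawa et al., 2020). One remedy is to replace the records by synthetic ones from which the dependence has been removed. A basic question is how many real records each synthetic record costs.

Canonne, Gouleakis and Rubinfeld (2018) formalized such procedures as *sampling correctors*. Their first example draws two pairs $(x,y)$ and $(x',y')$ and returns $(x,y')$. We call this a *swap*. If the source is $\varepsilon$-close to a product distribution, the swap samples a product distribution within $3\varepsilon$ of the source (Sahai and Vadhan, 1998; Batu et al., 2001). Section 1.1 of their paper leaves open whether the cost can be brought below two, even on average. We know of no earlier lower bound for this question.

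Two standard approaches do not resolve it. On an alphabet of size $n$, the marginals can be learned from $O(n/\varepsilon^2)$ samples, but this pays off only for very large batches. One can also shuffle the second coordinates and so reuse every pair. However, dependence remains detectable after shuffling, as is known from the broken sample problem (Bai and Hsing, 2005). Sample amplification (Axelrod et al., 2020, 2024) also asks for a synthetic batch that looks i.i.d., but its target is the source distribution itself.

We answer the question with three results. First, for batches smaller than the alphabet, we determine the exact trade-off between rate and error. The only possible saving comes from replacing a few output symbols by a constant. Second, for batches slightly larger than the alphabet, we show that one input per output suffices. Third, we show that this rate cannot be reduced before the learning threshold. For pairs, with $\varepsilon$ small, $n\ge\varepsilon^{-2}$ and error $4\varepsilon$, the limiting rates are as follows.

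| Number of outputs | Optimal inputs per output |
|---|---|
| $1\ll m\ll n$ | $2-\varepsilon+O(\varepsilon^{3/2})$ |
| $n\log^3n\ll m\ll n/\varepsilon^2$ | $1$ |
| $m\gg n/\varepsilon^2$ | $0$ |

The proofs use several known ideas. The lower bound uses statistics with a prescribed Poisson expectation, as in property estimation (Wu and Yang, 2019). Its test resembles coincidence inequalities in photon counting (Clauser, 1974). The upper bound uses signed Poisson representations (Gardiner and Chaturvedi, 1977), the Hubbard–Stratonovich transformation (Hubbard, 1959), and the dual of the cut-norm relaxation (Alon and Naor, 2006).

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. Total variation distance is $\mathrm{TV}$. A distribution $p$ on a product set has marginals $p_j$, and $p^\otimes$ is their product. For symmetric matrices, $\pm A\preceq M$ means $-M\preceq A\preceq M$.

Section 2 gives the model and a baseline. Sections 3 and 4 treat small and large batches, and Section 5 discusses what remains open. All proofs are in the Appendix.

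## 2 Correcting Independence

### 2.1 Problem setup

Fix $d\ge2$ and $\varepsilon,\gamma\in(0,1)$. Let $\mathcal P_\varepsilon$ consist of the distributions on products of $d$ finite sets that are within total variation $\varepsilon$ of a product distribution.

**Definition 1.** An *$(\varepsilon,\gamma,\delta)$-corrector* on $[n]^d$ with batch size $m$ draws i.i.d. samples from an unknown $p$ and returns $Y=(Y_1,\dots,Y_m)$. For every $p\in\mathcal P_\varepsilon$ on $[n]^d$, the law of $Y$ must be within total variation $\delta$ of a mixture of laws $q^{\otimes m}$, where each $q$ is a product distribution with $\mathrm{TV}(p,q)\le\gamma$.

Equivalently, under a suitable coupling, $Y$ equals an i.i.d. sample from such a $q$ with probability at least $1-\delta$. This formalizes the batch model of Canonne et al. (2018), in which $q$ may be random. A corrector that answers queries one at a time gives a corrector for every $m$.

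The number $N$ of draws may be chosen adaptively. We call $N/m$ the *rate*.

### 2.2 A baseline algorithm

**Algorithm 1 (padded swap, with parameter $a\in[0,1]$).** Generate all coordinates of all outputs independently. With probability $a$, copy the coordinate from a fresh sample. Otherwise write the symbol $1$.

The expected rate is $da$. The outputs are i.i.d. from a product distribution $q\ge a^dp^\otimes$, so the error is at most $\Gamma_\varepsilon(a^d)$, where
$$
\Gamma_\varepsilon(c)=\sup_{p\in\mathcal P_\varepsilon}\sum_x\big(p(x)-c\,p^\otimes(x)\big)_+ .
$$
This function is continuous and nonincreasing. Define
$$
R_d(\varepsilon,\gamma)=\min\big\{r\in[0,d]:\Gamma_\varepsilon((r/d)^d)\le\gamma\big\},
$$
with $R_d=\infty$ if the set is empty.

## 3 Theory for Batches Smaller than the Alphabet

We first show that the baseline is optimal, and then evaluate its rate for pairs.

**Theorem 1.** Let $R=R_d(\varepsilon,\gamma)$.

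(i) If $R<\infty$, then for all $n$ and $m$ there is an $(\varepsilon,\gamma,0)$-corrector with $\mathbb EN=Rm$.

(ii) For every $0<r<R$ and $\zeta>0$ there is $C=C(d,\varepsilon,\gamma,r,\zeta)$ with the following property. If $m\ge C$ and $n\ge Cm$, then every $(\varepsilon,\gamma,\delta)$-corrector has an input $p\in\mathcal P_\varepsilon$ on which
$$
\mathbb P(N>rm)\ge1-\delta-\zeta .
$$

A corrector may give up without drawing anything with probability $\delta$. Hence the optimal worst-case expected rate converges to exactly $(1-\delta)R$ as $m\to\infty$ and $n/m\to\infty$, for every $\delta<1$.

**Corollary 1.** Let $d=2$. For $3\varepsilon\le\gamma<1$,
$$
2\sqrt{\frac{1-\gamma}{1-3\varepsilon+3\varepsilon^{3/2}}}\ \le\ R_2(\varepsilon,\gamma)\ \le\ 2\sqrt{\frac{1-\gamma}{1-3\varepsilon}} .
$$
For $\gamma<3\varepsilon-3\varepsilon^{3/2}$, we have $R_2(\varepsilon,\gamma)=\infty$. For $\gamma<3/4$, $\delta<1$ and all large $n$, no corrector uses only one sample per query.

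At the accuracy $3\varepsilon$ of the swap, the optimal rate is therefore $2-O(\varepsilon^{3/2})$. For small $\varepsilon$, no constant rate achieves accuracy $2.9\varepsilon$.

The hard input contains a small fraction of *tied* symbols, which always occur together. The corrector cannot recognize them. If it uses several coordinates of the same input, tied symbols appear together in its batch more often than any product distribution allows.

## 4 Theory for Batches Larger than the Alphabet

Once most symbols are seen many times, their multiplicities can be adjusted so that the dependence cancels. We first do this for weakly correlated sources, and then treat all of $\mathcal P_\varepsilon$. Throughout this section $d=2$.

### 4.1 Decoupling a weakly correlated source

View a distribution $P$ with positive marginals as a matrix. Its *maximal correlation* is
$$
\sigma(P)=\big\|\operatorname{diag}(P_1)^{-1/2}(P-P^\otimes)\operatorname{diag}(P_2)^{-1/2}\big\|_{\rm op}.
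$$
This equals the second singular value of $\operatorname{diag}(P_1)^{-1/2}P\operatorname{diag}(P_2)^{-1/2}$ (Witsenhausen, 1975).

**Proposition 1.** For every $\rho\in(0,1)$ there are a constant $C$ and an algorithm with the following property. Suppose that $m\ge C$, that every marginal probability of $P$ is at least $C(\log m)^3/m$, and that $\sigma(P)\le1/(C\log m)$. Without knowing $P$, the algorithm turns at most $(1+\rho)m$ samples into a batch whose law is within total variation $m^{-2}$ of $(P^\otimes)^{\otimes m}$.

The algorithm does not estimate $P$, which may have $n^2$ entries. It uses a small extra batch to generate noise whose generating function cancels the dependence in expectation. The main task is to realize this formal cancellation with nonnegative probabilities.

### 4.2 The optimal rate

**Theorem 2.** For every $\rho\in(0,1)$ there is $C_0$ with the following property. If $n\ge\varepsilon^{-2}$ and $m\ge C_0n\log^3n$, then some $(\varepsilon,(3+\rho)\varepsilon,1/n)$-corrector on $[n]^2$ always has $N\le(1+\rho)m$.

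The threshold does not grow as $\varepsilon$ decreases. For $\varepsilon=n^{-1/2}$, the cost halves at about $n$ outputs, whereas learning needs order $n^2$ samples. The next theorem excludes a further saving between these two scales.

**Theorem 3.** For all $\rho,\zeta\in(0,1)$ there is $C$ with the following property. If $n\ge C$ and $Cn\le m\le n/(C\gamma^2)$, then every $(\varepsilon,\gamma,\delta)$-corrector on $[n]^2$ has a product input on which
$$
\mathbb P\big(N>(1-\rho)m\big)\ge1-\delta-\zeta .
$$

## 5 Discussion

On large alphabets, two samples per query are necessary, and averaging over a batch of size $o(n)$ saves only what padding saves. Averaging over a slightly larger batch halves the cost, well before the source can be learned.

Our bounds locate this transition between $n$ and $n\log^3n$, but do not give the rate inside that window. Theorem 2 also assumes $n\ge\varepsilon^{-2}$ and is limited to pairs. Whether rate one is attainable before learning for $d\ge3$ remains open.

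## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* 52.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Batu, T., Fischer, E., Fortnow, L., Kumar, R., Rubinfeld, R. and White, P. (2001). Testing random variables for independence and identity. *FOCS*.

Canonne, C., Gouleakis, T. and Rubinfeld, R. (2018). Sampling correctors. *SIAM J. Comput.* 47. arXiv:1504.06544.

Clauser, J. (1974). Experimental distinction between the quantum and classical field-theoretic predictions for the photoelectric effect. *Phys. Rev. D* 9.

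Gardiner, C. and Chaturvedi, S. (1977). The Poisson representation I. *J. Stat. Phys.* 17.

Hubbard, J. (1959). Calculation of partition functions. *Phys. Rev. Lett.* 3.

Sagawa, S., Raghunathan, A., Koh, P. W. and Liang, P. (2020). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.

Sahai, A. and Vadhan, S. (1998). Manipulating statistical difference. In *Randomization Methods in Algorithm Design*, DIMACS.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## Appendix A. Proofs for Section 3

### A.1 An auxiliary lemma

**Lemma 1.** There is a bounded $w:\mathbb Z_{\ge0}\to\mathbb R$ with $w(0)=0$ such that $h(\lambda)=\mathbb E\,w(\mathrm{Poi}(\lambda))$ satisfies $0\le h(\lambda)\le\lambda$, $h(\lambda)=\lambda+O(\lambda^2)$ as $\lambda\to0$, and
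$$
\sum_{j=1}^dh(\lambda_j)\le1-e^{-\lambda_1-\dots-\lambda_d}\qquad\text{for all }\lambda_j\ge0. \tag{1}
$$

*Proof.* By convexity of the exponential, it suffices to have $0\le h(\lambda)\le(1-e^{-d\lambda})/d$ together with the expansion at zero. For $d=2$, the indicator of the odd integers works.

For general $d$, the functions $e^{-\lambda/8}Q(\lambda)$ with $Q$ a polynomial are dense in $C_0[0,\infty)$. Indeed, a finite signed measure annihilating them has a Laplace transform that vanishes to all orders at $1/8$, and so is zero. Thus for any $\kappa>0$ there is $Q$ with
$$
|Q(\lambda)-(e^{-d\lambda/2}-1)/\lambda|\le\kappa e^{\lambda/8}.
$$
For small $\kappa$, the polynomial $T=1+\lambda Q$ satisfies
$$
|T(\lambda)|\sqrt{1+d\lambda}\le1+\tfrac\lambda2e^{\lambda/4}\le e^{\lambda/2}.
$$
Set $h(\lambda)=\lambda e^{-\lambda}T(\lambda)^2$, which corresponds to a finitely supported $w$. Then $h(\lambda)\le\lambda/(1+d\lambda)\le(1-e^{-d\lambda})/d$. ∎

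### A.2 Proof of Theorem 1

Part (i) is Algorithm 1 with $a=R/d$. For part (ii), Step 1 builds a random input and a test. Step 2 shows that every batch made from few samples passes the test. Step 3 shows that valid batches fail it.

**Step 1.** Let $c=\min(1,r/d)^d$. Since $r<R$, we have $\Gamma_\varepsilon(c)>\gamma$. Choose $p^*$ on some $[b]^d$, within $\varepsilon$ of a product $u$, with $\sum(p^*-c\,p^{*\otimes})_+>\gamma$. On $\{0,\dots,b\}^d$, put
$$
\pi=(1-\kappa)p^*+\kappa(1-\varepsilon)u+\kappa\varepsilon\,\delta_{(0,\dots,0)} .
$$
Then $\mathrm{TV}(\pi,u)\le\varepsilon$. Fix $\kappa>0$ so small that
$$
\sum_z\big(\pi(z)-c\,\pi^\otimes(z)\big)_+=\gamma+g\quad\text{with }g>0. \tag{2}
$$
Write $\eta=\kappa\varepsilon=\pi_j(0)$. Implicit constants may depend on $d,r,\pi$. The notation $o(\cdot)$ refers to $m\to\infty$ and $n/m\to\infty$, uniformly over correctors.

Let $K=\lceil\sqrt{mn}\rceil$. Choose independent uniform injections $s_j:\{0,\dots,b\}\times[K]\to[n]$. To sample from $p_s$, first draw a class vector $Z\sim\pi$. If $Z=0$, draw one uniform index in $[K]$ and let $I_1,\dots,I_d$ all equal it. Otherwise draw these indices independently and uniformly. Return $(s_j(Z_j,I_j))_{j\le d}$.

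Replacing $\pi$ by $u$ in this procedure gives a product distribution, so $p_s\in\mathcal P_\varepsilon$. Every marginal probability of $p_s$ is at most $1/K$.

For a batch of size $m$, let $A_j(x)$ count the symbol $x$ in coordinate $j$. For each class $l$, define
$$
W_{jl}=\sum_{i\le K}w\big(A_j(s_j(l,i))\big),\qquad W_j=\sum_lW_{jl},
$$
and let
$$
V=\#\{i:A_j(s_j(0,i))>0\text{ for some }j\}.
$$
Fix a small constant $\xi>0$. Let $\mathcal G_s$ be the set of batches satisfying
$$
V\le(\eta r+\xi)m,\qquad |W_{jl}-\pi_j(l)W_j|\le\xi m\quad\text{for all }j,l. \tag{3}
$$

**Step 2.** Let $Y'$ be any batch computed from $N_0=\lfloor rm\rfloor$ samples $X_1,\dots,X_{N_0}$ and independent coins. We show that $\mathbb P(Y'\notin\mathcal G_s)=o(1)$, averaged over $s$.

Call a sample *isolated* if it agrees with no other sample in any coordinate. The expected number of non-isolated samples is at most $dN_0^2/K=o(m)$.

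Call $(j,l,i)$ *guessed* if $s_j(l,i)$ occurs in coordinate $j$ of $Y'$ but not in that of the input. Given the latent draws, the input and the coins, each undrawn $s_j(l,i)$ is uniform over the unseen symbols. The expected number of guessed triples is therefore at most $d(b+1)Km/(n-N_0)=o(m)$.

Now $V$ is at most the number of guessed triples plus the number of samples of class $0$. The latter is $\mathrm{Bin}(N_0,\eta)$. So the first condition in (3) holds with probability $1-o(1)$.

For the second condition, fix $j,l$. Let $\mathcal I$ index the isolated samples and put $w_t=w(A_j(X_{tj}))$. Up to errors of expected absolute size $o(m)$,
$$
W_{jl}=\sum_{t\in\mathcal I}w_t\mathbf 1\{Z_{tj}=l\},\qquad W_j=\sum_{t\in\mathcal I}w_t .
$$
Because the injections are uniform, the input reveals only the pattern of equalities within each coordinate of the latent draws. These draws are i.i.d., and permuting $\mathcal I$ preserves the pattern. Hence $(Z_t)_{t\in\mathcal I}$ is exchangeable given the input and the coins, which determine all $w_t$.

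Condition also on $H=\#\{t\in\mathcal I:Z_{tj}=l\}$. The first sum then runs over a uniform $H$-subset of $\mathcal I$. Its mean is $(H/|\mathcal I|)\sum_{t\in\mathcal I}w_t$ and its variance is $O(m)$. Comparison with a binomial count gives $\mathbb E\big|H-\pi_j(l)|\mathcal I|\big|=o(m)$. Thus $\mathbb E|W_{jl}-\pi_j(l)W_j|=o(m)$, and Markov's inequality applies.

**Step 3.** Fix $s$ and a product $q$ with $\mathrm{TV}(q,p_s)\le\gamma$. We show that $q^{\otimes m}(\mathcal G_s)=o(1)$, uniformly in $s$ and $q$. Put
$$
\lambda_{jli}=m\,q_j(s_j(l,i)),\qquad a_{jl}=\frac1m\sum_ih(\lambda_{jli}),\qquad a_j=\sum_la_{jl}\in[0,1].
$$

Under $q^{\otimes m}$, the $d$ coordinate sequences are independent. Replace their lengths by independent $\mathrm{Poi}(m)$ variables. This changes each $W_{jl}$ and $V$ by $O(\sqrt m)$ in expected absolute value, and makes all counts independent Poisson variables. The statistics then have variance $O(m)$. Their means satisfy $\mathbb EW_{jl}=ma_{jl}$ and, by (1), $\mathbb EV\ge m\sum_ja_{j0}$. So with probability $1-o(1)$,
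$$
|W_{jl}-ma_{jl}|\le\xi m\ \ \text{for all }j,l,\qquad V\ge m\sum_ja_{j0}-\xi m. \tag{4}
$$

Suppose that one batch satisfies both (3) and (4). Then $a_{jl}=\pi_j(l)a_j+O(\xi)$ and $\eta\sum_ja_j\le\eta r+O(\xi)$. The arithmetic–geometric mean inequality and $a_j\le1$ give $\prod_ja_j\le c+O(\xi)$.

Let $L_{jl}=\{s_j(l,i):\lambda_{jli}\le\xi\}$ and $L_z=\prod_jL_{jz_j}$. Since $h(\lambda)=\lambda+O(\lambda^2)$, we have $q_j(L_{jl})\le a_{jl}+O(\xi)$. Therefore
$$
q(L_z)\le c\,\pi^\otimes(z)+O(\xi).
$$
At most $m/\xi$ symbols per coordinate have $\lambda_{jli}>\xi$, so
$$
p_s(L_z)\ge\pi(z)-dm/(\xi K).
$$
The sets $L_z$ are disjoint. By (2), $\mathrm{TV}(p_s,q)\ge\gamma+g-O(\xi)-o(1)$. For small $\xi$ this exceeds $\gamma$, a contradiction.

To conclude, let $Y$ be the corrector's output. Let $Y'$ equal $Y$ if $N\le rm$, and a fixed batch otherwise. Steps 2 and 3 and Definition 1 give
$$
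\mathbb P(N\le rm)\le\mathbb P(Y\in\mathcal G_s)+\mathbb P(Y'\notin\mathcal G_s)\le\delta+o(1).
$$
This holds on average over $s$, and hence for some $s$. ∎

### A.3 Proof of Corollary 1

If $\mathrm{TV}(p,u_1\times u_2)\le\varepsilon$, then $\mathrm{TV}(p_j,u_j)\le\varepsilon$, so $\mathrm{TV}(p,p^\otimes)\le3\varepsilon$. Writing $p-cp^\otimes=(1-c)p+c(p-p^\otimes)$ gives $\Gamma_\varepsilon(c)\le1-c(1-3\varepsilon)$.

For the converse, take two independent symbols, each equal to $2$ with probability $\sqrt\varepsilon$ and to $1$ otherwise. Obtain $p\in\mathcal P_\varepsilon$ by moving the mass of $(2,2)$ to $(0,0)$. Then
$$
p^\otimes(\operatorname{supp}p)=(1-\varepsilon)^2-(\sqrt\varepsilon-\varepsilon)^2+\varepsilon^2\le1-3\varepsilon+3\varepsilon^{3/2}.
$$
Hence $\Gamma_\varepsilon(c)\ge1-c(1-3\varepsilon+3\varepsilon^{3/2})$. The two bounds give the first two claims.

Finally, $\Gamma_\varepsilon(c)\ge1-c$ gives $R_2\ge2\sqrt{1-\gamma}>1$ when $\gamma<3/4$. Apply Theorem 1(ii) with $r=1$. ∎

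## Appendix B. Proofs for Section 4

### B.1 Preparations

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centered $n_1\times n_2$ matrices with $\|X_i\|_{\rm op}\le M$. Suppose that $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have operator norm at most $v$. Then
$$
\mathbb P\Big(\Big\|\sum X_i\Big\|_{\rm op}\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2}{2v+2Mt/3}\Big).
$$

We work in the commutative Banach algebra of finite signed measures on $\mathbb Z^U$, for a finite set $U$. Multiplication is convolution and $\|\cdot\|$ is the $\ell_1$ norm. Put $f_x=\delta_{e_x}-\delta_0$. Then $1+f_x$ is an invertible shift, and $(1+f_x/2)^D$ is the law $\mathrm{Bin}(D,1/2)$ in coordinate $x$. The element $e^{\lambda f_x}$ is the law $\mathrm{Poi}(\lambda)$ if $\lambda\ge0$, and has norm $e^{2|\lambda|}$ if $\lambda<0$.

**Lemma 2.** Consider one coordinate, and let $\beta=(1+f/2)^D$ with $D\ge1$.

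(a) For every $j\ge1$, $\|f^j\beta\|\le(8j/D)^{j/2}$.

(b) There is an absolute constant $C_1\ge16$ with the following property. Suppose $k\ge1$ and $\theta=C_1\sqrt{k/D}\le1$. If $T(u)=1+\sum_{j=1}^kt_ju^j$ has real coefficients with $|t_j|\le\theta^{-j}$, then $T(f)\beta$ has total mass one and norm at most $1+e^{-k}$.

*Proof.* (a) For $j>D$, use $\|f\|=2$. For $j\le D$, split $\beta$ into $j$ binomial factors, each with $h\ge D/(2j)$ trials. By unimodality, $\|f(1+f/2)^h\|$ is twice the largest binomial probability, and so is at most $2/\sqrt h$.

(b) Let $|r-1|\le5\sqrt{k/D}$ and put $\Psi_r(i)=r^{-i}((1+r)/2)^D$. Cauchy's formula on the circle of radius $r$ gives, for $1\le j\le k$,
$$
|(f^j\beta)(i)|\le\Psi_r(i)\int_{-\pi}^{\pi}e^{-cD\varphi^2}\big(5\sqrt{k/D}+2|\varphi|\big)^j\,d\varphi\le\frac{\Psi_r(i)}{\sqrt D}\big(C\sqrt{k/D}\big)^j,
$$
with absolute constants $c,C$. For large $C_1$, summing over $j$ yields
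$$
|(T(f)\beta-\beta)(i)|\le\Psi_r(i)/(2\sqrt D).
$$

If $|i-D/2|\le\sqrt{kD}$, take $r=i/(D-i)$. Stirling's bound gives $\beta(i)\ge\Psi_r(i)/\sqrt{2D}$, so $(T(f)\beta)(i)\ge0$.

For the other $i$, take $r=e^{\pm\tau}$, with $\tau=4\sqrt{k/D}$ and the sign of $i-D/2$. Then $\Psi_r(i)\le e^{2k-\tau|i-D/2|}$. Summing the two geometric series bounds the negative mass of $T(f)\beta$ by $e^{-2k}/2$. The total mass is $T(0)=1$, and the norm bound follows. ∎

### B.2 Proof of Proposition 1

Implicit constants depend only on $\rho$, and the constant $C$ of the proposition is chosen last. Let $U=U_1\sqcup U_2$ be the disjoint union of the two alphabets, and let $\mu\in\mathbb R^U$ list both marginals. Note that $|U|\le m$. Put
$$
B=P-P^\otimes,\qquad b=\rho m/8,\qquad L=m/b,\qquad k=\lceil10\log m\rceil .
$$
For a matrix $Q$ on $U_1\times U_2$, write $Q(f)=\sum Q_{xy}f_xf_y$. Let $[R]_k$ denote the degree-$k$ Taylor polynomial of $R$ at zero.

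**Algorithm 2 (decoupling).**

1. For $j=1,2$, draw a separate batch of $\mathrm{Poi}(2b)$ samples. Let $D_x$ count $x\in U_j$ in coordinate $j$ of batch $j$. Put
$$
\beta_x=(1+f_x/2)^{D_x},\qquad\theta_x=C_1\sqrt{k/D_x},\qquad z_x=\lfloor D_x/(8C_1^2k)\rfloor .
$$

2. At the times of a Poisson process of rate $2b$ on $[0,1]$, generate i.i.d. marked *edges* $e=(x,y)$. Each has a uniform sign $\omega_e$. If $\omega_e=-1$, the pair is a fresh sample. If $\omega_e=1$, it is a swap of two fresh samples. Independently draw $J_e\ge2$ with $\mathbb P(J_e=j)=(j-1)/j!$, and a uniform sign $s_{ex}$. Put $s_{ey}=-(-\omega_e)^{J_e}s_{ex}$.

3. For a list $\Xi$ of edges, let $A$ be the symmetric matrix on $U$ with $A_{xy}=A_{yx}=L\sum_{e=(x,y)}\omega_e$ and zeros elsewhere. Define
$$
R_x(u)=\big((1+u)e^{-u-u^2/16}\big)^{z_x}\prod_{e\ni x}\big(1+s_{ex}(\sqrt L\,u)^{J_e}\big),
$$
$$
\nu_x=(1+f_x)^{-z_x}\,[R_x]_k(f_x)\,\beta_x .
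$$
Call $\Xi$ *good* if $\pm A\preceq\operatorname{diag}(z)/8$ and, for every $x$, $|R_x(u)-1|\le1$ on the complex disc $|u|\le\theta_x$. Continue only if the final list is good.

4. Add three vectors in $\mathbb Z^U$, generated independently:
   - the counts of both coordinates of $\mathrm{Poi}(m)$ fresh samples;
   - independent $\mathrm{Poi}((\Lambda_x)_+)$ counts, given $\Lambda\sim\mathcal N(z,\operatorname{diag}(z)/8+A)$;
   - independent draws from the normalized positive parts of the $\nu_x$.

5. Read the sum as two multisets of symbols. Shuffle them independently and pair their first $m$ entries.

The algorithm returns a fixed batch if a step cannot be performed or would exceed the budget. Without the cap, the expected number of draws is at most $m+7b$, and the budget $m+8b$ is exceeded with probability $e^{-\Omega(m)}$.

Except with probability $O(me^{-k})$, we have $b\mu_x\le D_x\le4b\mu_x$ for all $x$. Condition on such counts. Then $D_x=\Omega(Ck^3)$, so $z_x\ge k$ and $\sqrt L\,\theta_x\le1/2$. For any list $\Xi$, define
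$$
G=\exp\Big(\sum_xz_x(f_x+f_x^2/16)+L\sum_{e=(x,y)}\omega_ef_xf_y\Big),\qquad H(\Xi)=G\prod_x\nu_x .
$$
Step 1 shows that the noise added by the algorithm has law close to $H(\Xi)$. Step 2 shows that the list stays good. Step 3 proves the cancellation, and Step 4 identifies the output.

**Step 1.** Let $\Xi$ be good. The Gaussian moment generating function gives $G=\mathbb E\exp(\sum_x\Lambda_xf_x)$. The covariance of $\Lambda$ is at most $\operatorname{diag}(z)/4$, so
$$
\mathbb E\big\|e^{\sum_x\Lambda_xf_x}\big\|^2\le\sum_{I\subseteq U}\mathbb E\,e^{-4\sum_{x\in I}\Lambda_x}\le\prod_x(1+e^{-2z_x})\le2. \tag{5}
$$
Also $\mathbb P(\min_x\Lambda_x<0)\le me^{-4k}$. By Cauchy–Schwarz, $G$ is within $O(me^{-k})$ of the law of the second vector in line 4.

By Cauchy's estimate, the $j$th coefficient of $R_x$ is at most $\theta_x^{-j}$ in absolute value. Lemma 2(b) shows that $\nu_x$ has mass one and norm at most $1+e^{-k}$. Thus $\|H(\Xi)\|=O(1)$, and the sum of the last two vectors in line 4 has law within $O(me^{-k})$ of $H(\Xi)$.

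**Step 2.** We show that every initial segment of the list is good, except with probability $O(m^2e^{-k})$. There are more than $3b$ edges with probability $e^{-\Omega(m)}$. So it suffices to treat the first $i$ terms of an i.i.d. edge sequence and take a union bound over $i\le3b$.

The matrix $\omega_e\,e_xe_y^\top/\sqrt{\mu_x\mu_y}$ has mean of norm $\sigma(P)/2$. Its norm and both of its second moments are bounded by $1/\mu_{\min}$. By matrix Bernstein, except with probability $O(me^{-k})$,
$$
\pm A\preceq O\Big(m\sigma(P)+m\sqrt{k/(b\mu_{\min})}\Big)\operatorname{diag}(\mu).
$$
The scalar factor is $O(m/(k\sqrt C))$, while $z_x=\Omega(m\mu_x/k)$. The matrix condition therefore holds for large $C$.

By scalar Bernstein, except with probability $O(me^{-k})$, each $x$ meets $O(D_x)$ edges and satisfies $|\sum_{e\ni x,\,J_e=2}s_{ex}|=O(\sqrt{kD_x})$. For $|u|\le\theta_x$, expanding the logarithms then gives
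$$
|\log R_x(u)|\le2z_x\theta_x^2+O\big(\theta_x^2\sqrt{kD_x}+D_x\theta_x^3\big)\le\tfrac14+O\big(\sqrt{k^3/D_x}\big)\le\tfrac12 .
$$
Hence $|R_x(u)-1|\le1$.

**Step 3.** For an edge $e=(x,y)$, put
$$
F_e=e^{\omega_eLf_xf_y}\big(1+s_{ex}(\sqrt Lf_x)^{J_e}\big)\big(1+s_{ey}(\sqrt Lf_y)^{J_e}\big).
$$
Let $a=\omega_eLf_xf_y$. Averaging over $s_{ex}$ gives $e^a(1-(-a)^{J_e})$. Since
$$
\sum_{j\ge2}\frac{j-1}{j!}\big(1-(-a)^j\big)=(1+a)e^{-a},
$$
averaging also over $J_e$ gives $1+a$. Consequently
$$
2b\,\mathbb E(F_e-1)=bL\big(P^\otimes(f)-P(f)\big)=-mB(f). \tag{6}
$$

Without truncation, adding $e$ would multiply $H$ by $F_e$. We claim that for every good $\Xi$,
$$
\|H(\Xi+e)\|=O(1)\ \text{ for all }e,\qquad\mathbb E_e\|H(\Xi+e)-H(\Xi)F_e\|=O(4^{-k}). \tag{7}
$$
Lemma 2(a) gives $\|f_x^j\beta_x\|\le(\theta_x/4)^j$ for $j\le2k$. After $e$ is added, the $j$th coefficient of $R_x$ is at most $2\theta_x^{-j}$ in absolute value, and likewise for $y$. The factor $G$ is multiplied by an element of norm at most $e^{4L}$. This proves the first bound.

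If $J_e\le k$, truncation at $x$ discards only terms of degrees $j=k+1,\dots,2k$, with coefficients bounded by $\theta_x^{-j}$. These contribute at most $4^{-k}$ in norm, and the same holds at $y$. If $J_e>k$, the difference in (7) has norm $O((4L)^{J_e})$. Since $\sum_{j>k}(4L)^j/(j-1)!=O(4^{-k})$, the second bound follows.

For $t\in[0,1]$, put
$$
M_t=\exp\Big(m\sum_x\mu_xf_x+mP^\otimes(f)+t\,mB(f)\Big).
$$
This is the law of the counts of $\mathrm{Poi}(m)$ pairs from $tP+(1-t)P^\otimes$, so $\|M_t\|=1$.

Let $\Xi_t$ be the list at time $t$. Let $\tau$ be the first time it is not good, or $1$ if there is no such time. Dynkin's formula for this bounded-rate jump process gives
$$
\mathbb E\,M_\tau H(\Xi_\tau)-M_0H(\emptyset)=\mathbb E\int_0^\tau M_t\Big(mB(f)H(\Xi_t)+2b\,\mathbb E_e\big[H(\Xi_t+e)-H(\Xi_t)\big]\Big)dt .
$$
By (6) and (7), the right side has norm $O(m4^{-k})$.

If the list stays good, Step 1 shows that $M_\tau H(\Xi_\tau)=M_1H(\Xi_1)$ is within $O(me^{-k})$ of the conditional law of the sum in line 4. Otherwise its norm is $O(1)$ by (7), and Step 2 bounds the probability of this case. Hence the sum in line 4 has law within $O(m^2e^{-k})$ of $M_0H(\emptyset)$.

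**Step 4.** For the empty list, $|R_x(u)|\le e^{z_x|u|^2}$ on $\mathbb C$, because $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$. So the $j$th coefficient of $R_x$ is at most $(2ez_x/j)^{j/2}$ in absolute value. By Lemma 2(a),
$$
\big\|(R_x-[R_x]_k)(f_x)\beta_x\big\|\le\sum_{j>k}(16e\,z_x/D_x)^{j/2}\le4^{-k}.
$$
The element $R_x(f_x)^{-1}=(1+f_x)^{-z_x}e^{z_x(f_x+f_x^2/16)}$ has norm at most $\sqrt2$, by (5) in one coordinate. Therefore
$$
\Big\|H(\emptyset)-\prod_x\beta_x\Big\|=O(m4^{-k}).
$$

Now average over the independent counts $D_x\sim\mathrm{Poi}(2b\mu_x)$. The sum in line 4 has law within $O(m^2e^{-k})$ of $M_0\exp(b\sum_x\mu_xf_x)$. This is the count law of $\mathrm{Poi}(m)$ pairs from $P^\otimes$, together with $\mathrm{Poi}(b)$ further independent symbols in each coordinate.

Under that law, given the two totals, the shuffled multisets are independent i.i.d. sequences from $P_1$ and $P_2$. Both totals are at least $m$ except with probability $e^{-\Omega(m)}$. The overall error is $O(m^{-8})$, which is at most $m^{-2}$ for large $C$. ∎

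### B.3 Proof of Theorem 2

We find a large rectangle on which Proposition 1 applies, and supply the remaining symbols from samples that it does not use. Let $\alpha$ be a small absolute multiple of $\rho$. Implicit constants may depend on $\rho$, except in terms written $O(\alpha)$ or $O(\alpha\varepsilon)$. The constant $C_0$ is chosen last, so that the failure probabilities below sum to at most $1/n$.

**Step 1.** With $C'n/\varepsilon^2$ samples, for a suitable $C'=C'(\rho)$, both empirical marginals are within $\rho\varepsilon/2$ of the true ones with probability at least $1-1/n$. Their product is then a valid target for any batch size. So we may assume $m\le C'n/\varepsilon^2$. This gives $\log m=O(\log n)$ and $\varepsilon=O(1/(\sqrt{C_0}\log n))$.

**Step 2.** Let $U=[n]\sqcup[n]$, $\mu=(p_1,p_2)$ and $w_x=\mu_x+1/n$. Let $\mathbf B$ be the symmetric matrix on $U$ with off-diagonal block $p-p^\otimes$ and zero diagonal blocks. Compute the empirical versions $\hat\mu$ and $\hat{\mathbf B}$ from $\lceil\alpha m\rceil$ samples.

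The matrices $e_xe_y^\top/\sqrt{w_xw_y}$, with $(x,y)\sim p$, have norm and second moments bounded by $n$. Apply matrix Bernstein to them, and scalar Bernstein to the marginals. With high probability,
$$
|\hat\mu_x-\mu_x|\le tw_x\ \text{ for all }x,\qquad\pm(\hat{\mathbf B}-\mathbf B)\preceq t\operatorname{diag}(w), \tag{8}
$$
where $t$ is a fixed multiple of $\sqrt{n\log n/m}$. The marginal bounds also control the term $\hat p^\otimes-p^\otimes$, since $\sum_xw_x=4$.

Choose $v\ge0$ of minimal sum subject to $\pm\hat{\mathbf B}\preceq\operatorname{diag}(v)$. By diagonal dominance, $v_x=\sum_y|\mathbf B_{xy}|+tw_x$ is feasible. So the minimizer has $\sum_xv_x\le12\varepsilon+4t$. Define
$$
S=S_1\sqcup S_2=\big\{x:\ \hat\mu_x\ge\alpha/n,\ \ v_x\le(12\varepsilon+4t)\hat\mu_x/\alpha\big\}.
$$
Then $\hat\mu(U\setminus S)\le3\alpha$, and so $p(S_1\times S_2)\ge1-4\alpha$. On $S$, (8) gives $\hat\mu_x/2\le\mu_x\le2\hat\mu_x$ and $w_x=O(\mu_x)$. The restrictions to $S$ therefore satisfy
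$$
\pm\mathbf B_S\preceq O(\varepsilon+t)\operatorname{diag}(\mu_S).
$$

Put
$$
P=(1-\alpha)\,p(\cdot\mid S_1\times S_2)+\alpha\,p_1(\cdot\mid S_1)\times p_2(\cdot\mid S_2).
$$
Its marginal probabilities are at least $\alpha\mu_x\ge\alpha^2/(2n)$. As a matrix, $P$ is a rank-one matrix plus a bounded multiple of the restriction of $p-p^\otimes$. The singular value description of $\sigma$ gives
$$
\sigma(P)=O(\varepsilon+t)=O\big(1/(\sqrt{C_0}\log n)\big).
$$
Thus Proposition 1 applies to $P$, with $\alpha$ in place of $\rho$.

**Step 3.** Let $\pi_1=p(x\notin S_1\mid y\in S_2)$, and define $\pi_2$ symmetrically. Since $m\varepsilon^2\ge C_0\log^3n$, another $\lceil\alpha m\rceil$ samples give estimates $\hat\pi_j$ accurate to $\alpha\varepsilon$ with high probability. Put $\tilde\pi_j=(\hat\pi_j-2\alpha\varepsilon)_+$.

Draw $\lceil(1+10\alpha)m\rceil$ further samples. Sort them into three streams, for the sets $S_1\times S_2$, $S_1^c\times S_2$ and $S_1\times S_2^c$, and discard the rest. The streams are initial segments of independent i.i.d. sequences from the three conditional laws.

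Run Algorithm 2 on $P$. The first component of $P$ is supplied by the first stream. The second is produced by rejection sampling from $O(\alpha)m$ separate draws.

In the resulting batch, replace each first coordinate, independently with probability $\tilde\pi_1$, by the next first coordinate of the second stream. Treat second coordinates in the same way, using $\tilde\pi_2$ and the third stream.

The first stream has expected length at least $(1+2\alpha)m$. If $\tilde\pi_j>0$, the corresponding stream has expected length at least $\pi_jm\ge\tilde\pi_jm+\alpha\varepsilon m$. By Hoeffding's inequality, with high probability no stream runs out and the rejection budget suffices. Otherwise the corrector returns a fixed batch. The total cost is $(1+O(\alpha))m\le(1+\rho)m$.

**Step 4.** Condition on $S$ and $\tilde\pi_1,\tilde\pi_2$. Up to the stated failure probabilities, the output law is $(q_1\times q_2)^{\otimes m}$, where
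$$
q_1=(1-\tilde\pi_1)P_1+\tilde\pi_1\,p(x\in\cdot\mid S_1^c\times S_2)
$$
and $q_2$ is defined symmetrically.

Let $u=u_1\times u_2$ be within $\varepsilon$ of $p$. For any event $E$ of positive probability under both,
$$
\mathrm{TV}\big(p(\cdot\mid E),u(\cdot\mid E)\big)\le\varepsilon/\max\{p(E),u(E)\}. \tag{9}
$$
Indeed, if $p(E)\ge u(E)$, then $p/p(E)-u/u(E)\le(p-u)/p(E)$ on $E$. The other case is symmetric.

By (9), the first marginals of both components of $P$ are within $\varepsilon/(1-4\alpha)$ of $u_1(\cdot\mid S_1)$. Also $|\tilde\pi_1-\pi_1|\le3\alpha\varepsilon$. So $q_1$ is within $O(\alpha\varepsilon)$ of $p(x\in\cdot\mid y\in S_2)$. By (9) again, that law is within $\varepsilon/(1-4\alpha)$ of $u_1$. The same holds for $q_2$, and hence
$$
\mathrm{TV}(q_1\times q_2,p)\le\varepsilon+2(1+O(\alpha))\varepsilon\le(3+\rho)\varepsilon .\qquad∎
$$

### B.4 Proof of Theorem 3

Here $o(1)$ refers to $C\to\infty$. Let $k=\lfloor n/2\rfloor$ and $a=\sqrt{k/m}$, so that $a=o(1)$ and $\gamma/a=o(1)$. Draw $\vartheta\in\{\pm1\}^k$ uniformly. Let the second coordinate of $p$ be constant, and put
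$$
p_1(2i-1)=\frac{1+a\vartheta_i}{2k},\qquad p_1(2i)=\frac{1-a\vartheta_i}{2k}.
$$

Given a batch, keep its first $\mathrm{Poi}((1-\rho/3)m)$ entries. This number is at most $m$ with probability $1-o(1)$. Estimate $\vartheta_i$ by the sign of the count of $2i-1$ minus the count of $2i$. Let $F$ be the fraction of correct signs, and let $\Phi$ be the standard normal distribution function.

Suppose that the batch is i.i.d. from $q$ with $\mathrm{TV}(p,q)\le\gamma$. For all but a fraction $2\sqrt{\gamma/a}$ of the indices $i$, the $\ell_1$ distance between $q_1$ and $p_1$ on $\{2i-1,2i\}$ is at most $\sqrt{\gamma a}/k=o(a/k)$. For these indices, the count difference has standardized mean $\vartheta_i\sqrt{1-\rho/3}+o(1)$ and variance tending to infinity. The Poisson counts are independent. By normal approximation and Chebyshev's inequality, with probability $1-o(1)$,
$$
F\ge\Phi\big(\sqrt{1-\rho/3}\big)-o(1).
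$$

Suppose instead that the batch is computed from at most $(1-\rho)m$ samples. With probability $1-o(1)$ it can be simulated from $\mathrm{Poi}((1-2\rho/3)m)$ samples. Given those samples, the $\vartheta_i$ are independent, and the signs of the input count differences are their optimal estimates. The optimal posterior success probabilities are i.i.d. over $i$, with mean $\Phi(\sqrt{1-2\rho/3})+o(1)$. So with probability $1-o(1)$,
$$
F\le\Phi\big(\sqrt{1-2\rho/3}\big)+o(1).
$$

Place a threshold between the two constants. The corrector's output falls below it with probability at most $\delta+o(1)$. The output of the corrector stopped after $\lfloor(1-\rho)m\rfloor$ draws reaches it with probability $o(1)$. The two outputs agree when $N\le(1-\rho)m$. This event therefore has probability at most $\delta+o(1)$ on average over $\vartheta$, and hence for some $\vartheta$. ∎
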